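\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Data Propagation in Sliced Sensor Networks:\\ a Proof by One Comparison Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and complete proof that the algorithm of Leone, Powell and Rolim maximizes the lifespan of a sliced sensor network, in which each slice either passes a message to the next slice or sends it directly to the sink. All inputs of their model are covered, whether or not energy balance is possible. One elementary comparison lemma shows both (a) that the algorithm preserves two local conditions and (b) that these conditions imply optimality. We use the rule their text states for leaving a recursion level, namely when the lagging slice has caught up. Their formula for that moment needs a correction, without which their pseudocode can output a probability larger than~$1$.
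\end{abstract}

\section{Introduction}
In \cite{ENR}, a sensor network is divided into slices, and each slice mixes cheap hops with expensive direct transmissions so that all sensors spend energy at the same rate. In \cite{LNR}, such a balanced strategy is computed adaptively for an unknown distribution of events. A balanced strategy need not exist. In \cite{LPR}, Leone, Powell and Rolim give an algorithm for arbitrary distributions of events and batteries, and their main result (Theorem~15) is that its output always maximizes the lifespan. A journal version appeared as \cite{PLR}, and the relation between energy balance and optimality is studied further in \cite{JLPR,JLNR}.\footnote{Our numbering and our comparison of proofs refer to the arXiv text \cite{LPR}. We have not examined the full texts of \cite{PLR,JLPR,JLNR}.}

The argument of \cite{LPR} has three stages. A ``no win-win'' lemma is obtained by transforming one configuration into another through a chain of hybrids. It is then used to characterize optimality by conditions at the two ends of a ``tabletop'' of most loaded slices. Finally, the output of the algorithm is said to meet these conditions. The last two stages are only sketched. In particular, one needs to know that a slice which has overtaken its inner neighbour never resumes direct transmission, although the ejection probabilities keep being recomputed.

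We replace all three stages by two applications of one lemma, whose proof is a short induction. Comparing the output with a competing strategy gives optimality. Comparing \emph{the increment the algorithm is about to add} with \emph{the flow it has already built} shows that direct transmission never resumes, and this also gives termination. We need no hybrids, no characterization of the optimal configurations, no solution of the recurrence for the ejection probabilities, and no linear programming duality.

The model and the algorithm are those of \cite{LPR}, up to the correction explained in section~\ref{special}. The two local conditions we maintain are their observations (20) and (23), and the idea of starting from the outermost slice of maximal load is also theirs. Their no win-win lemma is the closest precursor of our lemma~\ref{comparison}. What we add is a version for flows that may be signed and may carry different numbers of messages, its direct proof, and its application to the increments. No result of the cited papers is assumed.

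\section{Model}
\label{model}
The network consists of slices $S_1,\dots,S_N$, numbered outwards from the sink. Slice $S_i$ has battery $b_i>0$, lies at distance $d_i\geq1$ from the sink, and generates $g_i\geq0$ messages. It can \emph{eject} a message to the sink at cost $d_i^2$ or, if $i>1$, \emph{slide} it to $S_{i-1}$ at cost $1$. Numbers of messages are expectations, hence real. The assumption $d_i\leq d_{i+1}$ of \cite{LPR} will not be needed.

\begin{definition}
A \emph{flow} on the slices $S_s,\dots,S_k$ is a family of real numbers $f_i$ (messages slid) and $j_i$ (messages ejected), $s\leq i\leq k$, with $f_s=0$. The \emph{traffic} $t_i$ and the \emph{load} $e_i$ of $S_i$ are given by
\begin{equation}
\label{load}
t_i=f_i+j_i,\qquad b_ie_i=f_i+d_i^2j_i=t_i+(d_i^2-1)j_i .
\end{equation}
\end{definition}

\begin{definition}
A \emph{configuration} is a nonnegative flow on $S_1,\dots,S_N$ with $t_i=g_i+f_{i+1}$ for all $i$, where $f_{N+1}=0$. Its \emph{lifespan} is $1/\max_i e_i$. It is \emph{optimal} if no configuration has a smaller value of $\max_i e_i$.
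\end{definition}

Configurations are exactly the flows produced by randomized strategies, in which $S_i$ slides each message with some probability $p_i$ and $p_1=0$. To realize a configuration, take $p_i=f_i/t_i$, or $p_i=0$ if $t_i=0$.

\section{The Algorithm}
\label{algorithm}
The algorithm treats the slices from the sink outwards. Slice $S_k$ first ejects messages until its load matches that of $S_{k-1}$. Its remaining messages are spread over a range $S_s,\dots,S_k$ so as to raise the loads equally, where this is possible. We record the proportions used as a flow.

\begin{definition}
\label{batch}
Let $(f,j)$ be the flow built so far. The \emph{batch} on $S_s,\dots,S_k$ is the flow $(\hat f,\hat\jmath)$, with traffic $\hat t$ and load $\hat e$, defined by $\hat f_s=0$, $\hat\jmath_s=1$ and, successively for $i=s+1,\dots,k$,
\[
\hat f_i=\hat t_{i-1},\qquad \hat\jmath_i=\bigl(b_i\hat e_{i-1}-\hat f_i\bigr)/d_i^2,
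\]
except that $\hat\jmath_i$ is \emph{forced} to $0$ when this value is negative and $j_i=0$.
\end{definition}

An unforced $\hat\jmath_i$ may be negative. For $s<i\leq k$, the definition gives
\begin{equation}
\label{alternative}
\text{either}\quad \hat e_i=\hat e_{i-1},\qquad\text{or}\quad \hat e_i>\hat e_{i-1}\ \text{ and }\ j_i=\hat\jmath_i=0 .
\end{equation}
Hence all $\hat e_i$ are positive. By induction so are all $\hat t_i$, since $d_i^2\hat t_i=b_i\hat e_i+(d_i^2-1)\hat f_i$.

Start with the zero flow and an empty stack, and put $e_0=\infty$. For $k=1,\dots,N$ do the following.
\begin{enumerate}
\item Set $j_k:=\min\{g_k,\ b_ke_{k-1}/d_k^2\}$ and $G:=g_k-j_k$. If $e_k<e_{k-1}$, push $k$.
\item While $G>0$, perform a \emph{round}:
\begin{enumerate}
\item Let $s$ be the top of the stack, and compute the batch on $S_s,\dots,S_k$.
\item Add $\lambda(\hat f,\hat\jmath)$ to $(f,j)$ and subtract $\lambda\hat t_k$ from $G$, where $\lambda$ is the largest number for which afterwards
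\begin{equation}
\label{limits}
G\geq0,\qquad e_s\leq e_{s-1},\qquad j_i\geq0\quad(s\leq i\leq k).
\end{equation}
\item If now $e_s=e_{s-1}$, pop $s$.
\end{enumerate}
\end{enumerate}
The output is the sequence of probabilities $p_i$ of the final flow. The stack is increasing, and the index $1$ is pushed first and never popped.

\subsection{Special cases}
\label{special}
We match this description with section 3 of \cite{LPR}; the analysis does not depend on this subsection. The ejection probabilities used there are $\epsilon_i=\hat\jmath_i/\hat t_i$. Indeed $\epsilon_s=1$, and dividing $\hat e_i=\hat e_{i-1}$ by $\hat t_i$ gives their recurrence (6),
\[
\frac{1-\epsilon_i+\epsilon_id_i^2}{b_i}
=(1-\epsilon_i)\,\frac{1-\epsilon_{i-1}+\epsilon_{i-1}d_{i-1}^2}{b_{i-1}} .
\]
Thus step 2(b) is their operation of sliding $\lambda\hat t_k$ messages along the network.

\paragraph{First case: few messages.}
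Pushing and popping are going down and up one recursion level. The index $s$ is their $\mathit{start}$, and $e_{s-1}$ is their $\mathit{maxNrg}$. The second limit in \eqref{limits} is the rule of their Remark~10 and step~6: send just enough for $S_s$ to catch up with $S_{s-1}$, and then go up.

\paragraph{Second case: small batteries.}
The third limit in \eqref{limits} is their bound $\mathit{maxSlide}$. Forcing $\hat\jmath_i$ to $0$ is their rule of replacing a negative $\epsilon_i$ by $0$ when $j_i=0$.

\paragraph{Both cases at once.}
The number of messages needed for catching up is $(e_{s-1}-e_s)\hat t_k/\hat e_s$. Step~5 and the pseudocode of \cite{LPR} compute it as $(e_{s-1}-e_k)\hat t_k/\hat e_k$. The two agree in the setting where that formula is derived, in which $e_s=e_k$ and nothing is forced. They can differ when the two cases interact, and we then follow the stated rule. Appendix~\ref{pseudo} shows that the theorem would be false for the pseudocode as printed.

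\section{Analysis}
\label{analysis}
A slice can handle at least as much traffic with less energy only by sliding more, which passes the problem to the next slice. The innermost slice cannot pass it on.

\begin{lemma}[Comparison]
\label{comparison}
Let $(f,j)$ and $(f',j')$ be flows on $S_s,\dots,S_m$, the second one nonnegative. Suppose that for $s<i\leq m$:
\begin{enumerate}
\item[(a)] $t'_{i-1}-f'_i\geq t_{i-1}-f_i$;
\item[(b)] $j_i>0$ implies $e_i\leq e_{i-1}$.
\end{enumerate}
If $t'_m\geq t_m$, then $e'_l\geq e_m$ for some $s\leq l\leq m$.
\end{lemma}
\begin{proof}
We use induction on $m$. If $e'_m\geq e_m$, take $l=m$. Otherwise \eqref{load} and $t'_m\geq t_m$ give $(d_m^2-1)j_m>(d_m^2-1)j'_m$. Hence $j_m>j'_m\geq0$, and so $f'_m>f_m$. As $f'_s=f_s=0$, we have $m>s$. Now (a) gives $t'_{m-1}\geq t_{m-1}$ and (b) gives $e_{m-1}\geq e_m$. The induction hypothesis yields an $l<m$ with $e'_l\geq e_{m-1}\geq e_m$.
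\end{proof}

\begin{corollary}
\label{local}
A configuration is optimal if, for $2\leq i\leq N$,
\begin{equation}
\label{conditions}
e_i<e_{i-1}\ \Rightarrow\ f_i=0
\qquad\text{and}\qquad
e_i>e_{i-1}\ \Rightarrow\ j_i=0 .
\end{equation}
\end{corollary}
\begin{proof}
Let $m$ be the largest index of maximal load, so that $f_{m+1}=0$. Any configuration $(f',j')$ has $t'_m\geq g_m=t_m$. On $S_1,\dots,S_m$, both sides of (a) equal $g_{i-1}$, and (b) is the second implication in \eqref{conditions}. Hence $e'_l\geq e_m$ for some $l$.
\end{proof}

The same lemma shows that the algorithm maintains \eqref{conditions}. Call $S_i$ a \emph{relay} if $j_i=0<f_i$.

\begin{lemma}
\label{invariant}
While $S_k$ is treated, the following hold after step 1 and after each round.
\begin{enumerate}
\item[(i)] The flow is nonnegative, $t_k=g_k-G$, and $t_i=g_i+f_{i+1}$ for $i<k$.
\item[(ii)] If $i$ is on the stack, then $e_i<e_{i-1}$ and $f_i=0$.
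\item[(iii)] If $i\leq k$ is not on the stack, then $e_i\geq e_{i-1}$, with equality if $j_i>0$.
\end{enumerate}
Moreover, every round has $0<\lambda<\infty$, and a relay remains a relay.
\end{lemma}
\begin{proof}
Step 1 establishes (i)--(iii) for the new slice and changes no other slice. Consider a round before which they hold. We have $G>0$ and $e_s<e_{s-1}$, and $\hat\jmath_i<0$ only where $j_i>0$, so $\lambda>0$. It is finite because $\hat t_k>0$. Property (i) is preserved by \eqref{limits}, since $\hat f_s=0$ and $\hat f_i=\hat t_{i-1}>0$ for $s<i\leq k$.

We claim that $\hat\jmath_i=0$ for each relay $S_i$ with $s\leq i\leq k$. Here $i>s$, as $f_s=0$. Forcing excludes $\hat\jmath_i<0$, so suppose $\hat\jmath_i>0$. For this argument, rescale the batch by a positive factor so that $\hat f_i=f_i$. By \eqref{alternative} and (i),
\[
\hat e_{i-1}=\hat e_i>f_i/b_i=e_i
\qquad\text{and}\qquad
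\hat t_{i-1}=f_i\leq t_{i-1}.
\]
Apply lemma~\ref{comparison} on $S_s,\dots,S_{i-1}$, with the batch as first flow and the current flow as second. Condition (a) says that the numbers of generated messages are nonnegative, and (b) follows from \eqref{alternative}. We obtain $s\leq l<i$ with $e_l\geq\hat e_{i-1}>e_i$. But $s$ is the top of the stack, so (iii) gives $e_s\leq\dots\leq e_k$. This contradiction proves the claim. Since no $f_i$ decreases, relays remain relays.

It remains to check (ii) and (iii). Nothing changes for $i<s$. For $i=s$, the round keeps $f_s=0$ and $e_s\leq e_{s-1}$, and pops $s$ exactly in case of equality. For $s<i\leq k$, the difference $e_i-e_{i-1}$ does not decrease, by \eqref{alternative}. If it is positive after the round, then either it was positive before, and $S_i$ was a relay by (iii), or it has just increased, and $j_i=\hat\jmath_i=0$ by \eqref{alternative}. In both cases $j_i=0$ after the round.
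\end{proof}

\begin{theorem}
For all $b_i>0$, $d_i\geq1$ and $g_i\geq0$, the algorithm of section~\ref{algorithm} stops after at most $3N$ rounds, hence after $O(N^2)$ arithmetic operations, and produces an optimal configuration.
\end{theorem}
\begin{proof}
By the choice of $\lambda$, each round exhausts $G$, pops an index, or lowers a positive $j_i$ to $0$. In the last case $i>s$, so $\lambda\hat f_i>0$ and $S_i$ becomes a relay, permanently by lemma~\ref{invariant}. Each of the three events therefore happens at most once per slice, and a round takes $O(N)$ operations. The final flow is a configuration by (i) and satisfies \eqref{conditions} by (ii) and (iii). By corollary~\ref{local} it is optimal.
\end{proof}

\appendix
\section{On the Pseudocode of the Algorithm}
\label{pseudo}
This appendix concerns only the reading of \cite{LPR} and is not part of the proof.

\paragraph{Misprints and stored probabilities.}
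In agreement with the pseudocode of \cite{LPR}, we use recurrence (6) rather than its misprinted form (7), read the maximum in step~5 as a minimum, and force only slices that have already been reached.

That paper stores its tables of $\epsilon_i$ on the stack and refreshes a table only when $\mathit{maxSlide}$ is reached, whereas we compute a new batch in each round. This makes no difference. A slice forced in a stored table still has $j_i=0$ whenever the table is used: it ejects nothing while the table is current, and it is untouched while a deeper level is active. So the first disagreement with a fresh table can only be at a slice with $\epsilon_i<0=j_i$. Then $\mathit{maxSlide}=0$, and the table is refreshed before any message moves.

\paragraph{The catching-up formula.}
Take $b=(5,5,5,1)$, $d=(1,1,1,2)$ and $g=(10,5,0,5)$. After step~1 for $S_4$, the loads are $(2,1,0,0)$, the stack is $1,2,3$, and $G=5$. For each $s\leq3$, the unforced probabilities are $\epsilon_s=1$, $\epsilon_i=0$ for $s<i<4$, and $\epsilon_4=-1/4$. The printed formula therefore asks for $4(e_{s-1}-e_4)$ messages. The pseudocode makes three successive calls to its sliding procedure, with the following results.
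\[
\begin{array}{c|c|c|c|c}
s&\text{messages sent}&f&j&G\\ \hline
3&4&(0,0,0,4)&(10,5,4,0)&1\\
2&-8&(0,0,-10,-6)&(10,-5,4,2)&9\\
1&9&(0,11,1,5)&(21,-5,4,0)&0
\end{array}
\]
In the first call $\epsilon_4$ is forced to $0$ at once, so $e_4$ rises to $4$ and the next request is negative. In the third call it is forced after $8$ messages. The output has $p_2=11/6$. With the stated rule, a single round sends all $5$ messages to $S_3$ and gives the optimal configuration $f=(0,0,0,5)$, $j=(10,5,5,0)$.

\end{document}
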